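# MIXING RATES OF THE NONPARAMETRIC AUTOREGRESSIVE BOOTSTRAP WITHOUT DRIFT OR POSITIVITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a stationary first-order autoregression with summable coefficients of absolute regularity and a bounded, almost everywhere continuous innovation density. Take any consistent estimate of the model with uniformly bounded innovation density, and trim it where the data are sparse. We show that the resulting bootstrap process is geometrically absolutely regular, with constants independent of the sample size, if and only if the original process is geometrically absolutely regular. No drift, positivity or moment condition, no smoothness of the autoregression function and no rate of consistency are needed. Polynomial and other subexponential summability conditions on the mixing coefficients carry over without loss. Under the usual growth and moment conditions, so does the geometric exponent. A second, nonconstructive estimator preserves this exponent for every innovation density. As an illustration, we approximate spectral densities and their derivatives.

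2020 Mathematics Subject Classification. Primary 62G09; secondary 62M10, 60J05.

Key words and phrases. Bootstrap, nonparametric autoregression, absolute regularity, perturbation of Markov chains, trimming.

## 1. INTRODUCTION

The autoregressive bootstrap estimates the function $m$ and the innovation density $p$ in the model $X_t=m(X_{t-1})+\varepsilon_t$ and then simulates from the fitted equation. The simulated chain changes with the sample, so limit theorems for it call for bounds on its dependence that are uniform in the sample size $T$. Franke, Kreiss, Mammen and Neumann (1998, Theorem 3.1) proved that its coefficients of absolute regularity satisfy
$$\beta^*(n)\le C_b\,\rho_b^{-n}\quad\text{for all } n, \tag{1.1}$$
with probability tending to one, for some $C_b<\infty$ and $\rho_b>1$. They assume that $m$ and its estimate are bounded by $C_1+C_2|x|$ with $C_2<1$, and that $p$ is bounded away from zero on a sufficiently long interval. They also require polynomial rates for the estimators and bounded moments of all orders for the bootstrap innovations. Their $\rho_b$ comes from drift and minorization constants and is not tied to the actual mixing rate of the data.

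Later work keeps conditions of this kind. Politis and Wu (2023) use a growth bound and an everywhere positive density, and Neumann and Paparoditis (2008) rely on contraction. The closest general results are those of Ferré, Hervé and Ledoux (2013) and Hervé and Ledoux (2014), which build on Keller and Liverani (1999). They transfer geometric rates to perturbed or truncated kernels, provided that all kernels satisfy a common geometric drift inequality. For an estimated kernel, this inequality has to be assumed or enforced by prior knowledge. It also excludes the subgeometrically ergodic autoregressions studied by Meitz and Saikkonen (2022). Khaleghi and Lugosi (2023) estimate mixing coefficients and their sum for general stationary processes, but do not construct a fitted process that has these coefficients.

We show that the bootstrap process can take its mixing properties directly from the data. Assume that the coefficients $\beta(n)$ of the data are summable and that $p$ is bounded and almost everywhere continuous. We start from any consistent estimators, with the estimate of $p$ uniformly bounded, and make the estimate of $m$ constant where the data are sparse. Theorem 3.1 then gives
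$$\sum_{n\ge0} w(n)\,|\beta^*(n)-\beta(n)|\longrightarrow0\quad\text{in probability} \tag{1.2}$$
for every subexponential weight $w$ with $\sum w(n)\beta(n)<\infty$. If $\beta(n)=O(\rho^{-n})$ with $\rho>1$, then (1.2) also holds with $w(n)=r^n$ for some $r>1$, which implies (1.1). Under the growth and moment conditions above, every $r<\rho$ is allowed. An example shows that some modification of the estimators is unavoidable.

Theorem 3.2 reaches every $r<\rho$ with no condition on $m$ or on the density $p$, but its estimator is not given by an algorithm. We do not obtain a rate in $T$ for the stationary distribution, as Franke et al. (1998, Theorem 3.2) do under their assumptions.

## 2. MIXING OF PERTURBED MARKOV CHAINS: A CRITERION IN TERMS OF RETURN TIMES

We use the same letter for a measure and its Lebesgue density, and write $\|\cdot\|$ for the total variation norm, which for densities is the $L_1$ norm. For a kernel $A$, put $\|A\|=\sup_x\|A(x,\cdot)\|$, and let $A_{|B}$ be the kernel $(x,B')\mapsto A(x,B'\cap B)$. In this section we assume only:

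**(A1)** $\{X_t\}$ is a stationary real-valued Markov chain. Its kernel $P$ has a density $q(x,y)\le M<\infty$, and its marginal density $\pi$ is lower semicontinuous.

By Davydov (1973), the coefficient of absolute regularity between the past up to time $t$ and the future from time $t+n$ is
$$\beta(n)=\tfrac12\int\pi(dx)\,\|P^n(x,\cdot)-\pi\|.$$

A *weight* is a nondecreasing sequence $w$ with $w(0)=1$ and $w(n+l)\le w(n)w(l)$. It is *subexponential* if $w(n)^{1/n}\to1$. Examples are $(1+n)^s$ and $\exp(cn^\gamma)$ with $0<\gamma<1$. We put
$$|u|_w=\sum_{n\ge0}w(n)|u(n)|,\qquad W(n)=\sum_{j=0}^n w(j),$$
and write $|u|_1$ when $w\equiv1$. Convolutions satisfy $|u*v|_w\le|u|_w|v|_w$. The sequence $W$ is again a weight, because $W(n+l)\le W(n)+w(n)(W(l)-1)\le W(n)W(l)$.

Call a Borel set $C$ a *core* if $\pi(C)>0$ and its closure is a compact subset of the open set $\{\pi>0\}$. Then $\inf_C\pi>0$. Given a core, let $\nu=\pi(\cdot\mid C)$ and $K=P_{|C^c}$, and put
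$$a(n)=\pi K^n1=\mathbb P(X_1,\dots,X_n\notin C),\qquad b(n)=\nu K^n1 .$$
Stationarity gives $\pi(C)b(n)=a(n)-a(n+1)$. Hence
$$\pi(C)\,|b|_W=|a|_w\qquad\text{whenever } a(n)\to0. \tag{2.1}$$

**Definition 2.1.** A weight $w$ is *admissible* if $|\beta|_w<\infty$ and $|a|_w<\infty$ for some core.

The second requirement often follows from the first. For polynomial and geometric weights, such links between mixing and return times go back to Bolthausen (1982) and Nummelin and Tuominen (1982).

**Lemma 2.1.** *Assume (A1).*

(i) *If $|\beta|_1<\infty$, then $|a|_1<\infty$ for every core. Every subexponential weight with $|\beta|_w<\infty$ is admissible.*

(ii) *If $\beta(n)=O(\rho^{-n})$ for some $\rho>1$, then $r^n$ is admissible for some $r>1$.*

(iii) *Suppose that $V\ge1$, $\pi V<\infty$, and $|P^nf-\pi f|\le c\rho^{-n}V$ for all $n$ and all $|f|\le V$. Then $r^n$ is admissible for every $r\in[1,\rho)$.*

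Now let $P_T$ be Markov kernels approximating $P$, and put $K_T=(P_T)_{|C^c}$ and $b_T(n)=\nu K_T^n1$. The next theorem reduces the convergence of the mixing coefficients to that of the single sequence $b_T$.

**Theorem 2.1.** *Assume (A1), and let $C$ be a core and $w$ a weight with $|\beta|_w+|a|_w<\infty$. Suppose that each $P_T$ has a density bounded by $M$ and reaches $C$ almost surely from every starting point. Suppose also that*
$$\int\pi(dx)\,\|P_T(x,\cdot)-P(x,\cdot)\|\to0\qquad\text{and}\qquad|b_T-b|_W\to0. \tag{2.2}$$
*Then, for large $T$, $P_T$ has a unique stationary distribution $\pi_T$. This distribution and the mixing coefficients $\beta_T$ of the stationary chain satisfy*
$$\|\pi_T-\pi\|+|\beta_T-\beta|_w\to0 .$$

The proof uses operator-valued generating functions, as in the renewal theory of Sarig (2002). The perturbation need not be small in norm, but its square is. This device is familiar from collectively compact approximation; see Anselone (1971).

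## 3. THE TRIMMED AUTOREGRESSIVE BOOTSTRAP

Let $X_0,\dots,X_T$ be observations of a stationary solution of
$$X_t=m(X_{t-1})+\varepsilon_t . \tag{3.1}$$
Here $m$ is measurable, and the $\varepsilon_t$ are i.i.d. with density $p$, each independent of the earlier values of the process. We assume:

**(A2)** $p$ is bounded and almost everywhere continuous, and $\sum_n\beta(n)<\infty$.

After a change on a null set, $p$ is lower semicontinuous. By Fatou's lemma, so is $\pi(y)=\int p(y-m(x))\,\pi(dx)$. Thus (A2) implies (A1).

### 3.1. Mixing properties of the bootstrap process

Let $\widetilde m$ and the probability density $\widehat p$ be pilot estimators. Write $\widetilde P(x,dy)=\widehat p(y-\widetilde m(x))\,dy$ and
$$e_T=\int\pi(dx)\,\|\widetilde P(x,\cdot)-P(x,\cdot)\| .$$

**(A3)** $e_T\to0$ in probability, and $\mathbb P(\|\widehat p\|_\infty\le M)\to1$ for some constant $M\geq\|p\|_\infty$.

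Since translation is continuous in $L_1$, the first part holds whenever, in probability, $\|\widehat p-p\|\to0$ and $\widetilde m\to m$ in $\pi$-measure. Even very accurate pilots cannot be used as they stand.

**Example 3.1.** Let $m=0$ and let $p$ be the triangular density on $[-1,1]$, so that the data are independent. Take $\widetilde m=10\cdot 1_{[9,11]}$ and $\widehat p=(1-1/T)p+\varphi/T$, where $\varphi$ is the standard normal density. With $C_1=10$, all conditions of Franke et al. (1998, Theorem 3.1) hold except the lower bound on $p$.

Under $\widetilde P$, the indicator of $[9,11]$ is a two-state Markov chain with switching probabilities $c/T$ and $c'/T$, for constants $c,c'>0$. The fitted process therefore gives stationary mass $c/(c+c')$ to an interval that the data never visit. Its mixing coefficients are at least a positive constant times $(1-(c+c')/T)^n$, so (1.1) fails.

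We remove such traps by trimming. Let $h$ be the power of $2$ in $(T^{-1/4}/2,T^{-1/4}]$, and let $\widehat\pi$ be the histogram of $X_1,\dots,X_T$ with cells $[jh,(j+1)h)$. Given the data, draw a single point $\xi$ from $\widehat\pi$. For a threshold $\delta_T>0$, define
$$D=\{\widehat\pi\ge\delta_T\},\qquad 
\widehat m(x)=\begin{cases}\widetilde m(x),&x\in D,\\ \widetilde m(\xi),&x\notin D.\end{cases}$$
The bootstrap process is
$$X_t^*=\widehat m(X_{t-1}^*)+\varepsilon_t^*, \tag{3.2}$$
where the $\varepsilon_t^*$ are i.i.d. with density $\widehat p$. Starred quantities are conditional on the data and on $\xi$.

Truncation itself is an old idea. See Franke, Kreiss and Mammen (2002) and Horowitz (2003) for the bootstrap, and Tweedie (1998) for countable chains. Our point is that it can take the place of the drift and positivity conditions. The threshold may be chosen by either of two rules.

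**Rule (a).** Take any $\delta_T\to0$ with $e_T+\|\widehat\pi-\pi\|=o_P(\delta_T^4)$. For errors of order $T^{-\vartheta}$ one may use $\delta_T=T^{-\vartheta/5}$.

**Rule (b).** Partition $\mathbb R$ into the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the remainder. A stretch of $k+1$ values then determines a word of $k+1$ cells. Let $\Delta_T(k)$ be the $\ell_1$ distance between the empirical distribution of these words in the sample and their distribution under the chain $\widetilde P$ started from $\widehat\pi$. Put
$$k_T=\max\{k\le(\log T)^{1/3}:\ \Delta_T(k)\le e^{-k^2}\},\qquad\delta_T=k_T^{-1/3},$$
with $k_T=1$ if no positive integer qualifies.

Rule (b) trims heavily. Its purpose is to show that no knowledge of the accuracy of the pilot is needed. Here is the main result.

**Theorem 3.1.** *Assume (3.1), (A2) and (A3), and choose $\delta_T$ by rule (a) or (b). With probability tending to one, (3.2) has a unique stationary distribution $\pi^*$. In probability, the finite-dimensional distributions of the stationary bootstrap process converge in total variation to those of $\{X_t\}$, and*
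$$|\beta^*-\beta|_w\to0\qquad\text{for every admissible weight } w .$$

The procedure does not depend on $w$, so it adapts to the mixing rate of the data.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1 the following hold.*

(i) *There are $C_b<\infty$ and $\rho_b>1$ such that (1.1) holds with probability tending to one if and only if $\beta(n)$ decays geometrically.*

(ii) *Relation (1.2) holds for every subexponential weight with $|\beta|_w<\infty$.*

(iii) *Suppose that $|m(x)|\le C_1+C_2|x|$ with $0\le C_2<1$ and that $\varepsilon_t$ has moments of all orders. Then (1.2) holds for every weight with $|\beta|_w<\infty$. In particular, $\beta(n)=O(\rho^{-n})$ implies (1.1) for every $\rho_b\in(1,\rho)$.*

**Remark 1.**

(i) The exponent in part (iii) is best possible. If any bootstrap has $\beta^*(n)\to\beta(n)$ for each $n$ and satisfies (1.1), then $\beta(n)\le C_b\rho_b^{-n}$.

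(ii) The regularity of $p$ in (A2) is not a formal hypothesis of Franke et al. (1998, Theorem 3.1). However, their condition $\|\widehat p-p\|_\infty\to0$ implies it whenever $\widehat p$ is bounded and continuous, as the usual kernel estimates are. Their hypotheses then imply (A2), (A3) and the conditions of part (iii).

(iii) Outside part (iii) we do not claim that trimming always preserves the geometric exponent. By Lemma 2.1(iii), it does preserve the exponent of every $V$-uniform convergence bound, without knowledge of $V$.

(iv) The proof of Theorem 3.1 does not use the additive form of (3.1). It applies to any chain with (A1) and summable $\beta(n)$, and to any pilot kernel with $e_T\to0$ and density bounded by $M$.

When a drift is built into the pilot and $\pi$ has no zeros, Theorem 2.1 also gives the exact exponent for the unmodified bootstrap.

**Proposition 3.1.** *Assume (3.1), (A2), (A3) and $\pi>0$ everywhere. Suppose that there are constants $C_1$, $0\le C_2<1$ and $c_s$ such that, for each $s\ge1$, with probability tending to one,*
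$$|\widetilde m(x)|\le C_1+C_2|x|\ \text{ for all } x,\qquad\int|y|^s\,\widehat p(y)\,dy\le c_s .$$
*Then the conclusions of Theorem 3.1 hold with $\widehat m=\widetilde m$, for every weight with $|\beta|_w<\infty$.*

### 3.2. Particular estimators

Condition (A3) can be met with no assumption beyond (A2). Let $T'=\lfloor T/2\rfloor$, and let $B_x$ be the histogram cell containing $x$. Define $\widetilde m(x)$ as the root $y$ of
$$\sum_{t=1}^{T'}1\{X_{t-1}\in B_x\}\arctan(X_t-y)=0, \tag{3.3}$$
and as $0$ if the cell is empty. Let $\widehat p$ be the histogram, with the same cells, of the residuals $X_t-\widetilde m(X_{t-1})$, $T'<t\le T$.

**Lemma 3.1.** *Under (3.1) and (A2), these estimators satisfy (A3).*

If one gives up an explicit construction, both the condition on $p$ and the return-time condition in Definition 2.1 can be dropped. The idea is to select the least dependent model among those that fit the data. It exploits semicontinuity in the manner of Donoho (1988).

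**Theorem 3.2.** *Fix weights $w_1,w_2,\dots$. There is a measurable rule that assigns to each sample a stationary autoregression $\{X_t^*\}$ with absolutely continuous innovations and has the following property. Suppose that the data form a stationary solution of (3.1), with any density $p$ and with $\sum\beta(n)<\infty$. Then, in probability, the finite-dimensional distributions of $\{X_t^*\}$ converge in total variation to those of $\{X_t\}$, and $|\beta^*-\beta|_{w_j}\to0$ for every $j$ with $|\beta|_{w_j}<\infty$.*

Taking the weights $r^n$ with rational $r>1$ gives a single bootstrap for which $\beta(n)=O(\rho^{-n})$ alone implies (1.1) for every $\rho_b\in(1,\rho)$.

## 4. APPLICATION TO SPECTRAL DENSITIES

Some quantities depend on weighted sums of autocovariances. An example is the second derivative of a spectral density, which determines the bias of the usual lag window estimators. For measurable $f,g$ bounded by one, put $\gamma_{fg}(n)=\operatorname{Cov}(f(X_0),g(X_n))$, and define $\gamma^*_{fg}$ in the same way.

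**Lemma 4.1.** *Under the assumptions of Theorem 3.1, for every admissible $w$,*
$$\sup_{|f|,|g|\le1}|\gamma^*_{fg}-\gamma_{fg}|_w\to0\quad\text{in probability.}$$

In particular, suppose that $\sum n^k\beta(n)<\infty$ for an integer $k\geq 0$. The Fourier series can then be differentiated $k$ times term by term. Hence the spectral density of $\{f(X_t^*)\}$ and its first $k$ derivatives converge in probability to those of $\{f(X_t)\}$, uniformly in the frequency and in $|f|\le1$.

## 5. PROOFS

We begin with three tools.

*Finite stretches.* Start two chains from $\pi$, with kernels $P$ and $P'$. Exchanging the kernels one step at a time, with $P$ used in the earlier steps, shows that the laws of $(X_0,\dots,X_n)$ differ in norm by at most
$$n\int\pi(dx)\,\|P'(x,\cdot)-P(x,\cdot)\|. \tag{5.1}$$
For the initial law $\nu$, divide this bound by $\pi(C)$. Suppose that the integral tends to zero and that stationary laws of the kernels $P'$ converge to $\pi$ in norm. Then all finite-dimensional distributions converge in norm, and so each mixing coefficient converges.

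*Tightness.* Call sequences $u_T$ *$w$-tight* if
$$\limsup_T|u_T|_w<\infty\qquad\text{and}\qquad\lim_{l\to\infty}\limsup_T\sum_{n>l}w(n)|u_T(n)|=0 .$$
Sums, shifts and convolutions preserve this property. A $w$-tight family that converges termwise converges in $|\cdot|_w$.

*A factorization.* Formal series $A=\sum z^nA_n$ of bounded signed kernels with $|A|_w=\sum w(n)\|A_n\|<\infty$ form a Banach algebra. A family of series is called $w$-tight if the norms of its coefficients are.

Assume (A1), fix a core, and let $\mu$ be $\pi$ or $\nu$. Put
$$F=P_{|C}-1\otimes\mu,\qquad N=K+F=P-1\otimes\mu .$$
With $\Lambda=1+M/\inf_C\pi+1/\pi(C)$ we have
$$|F(x,\cdot)|\le\Lambda\mu\le\Lambda^2\pi,\qquad N^n=P^n-1\otimes\mu P^{n-1}\quad(n\ge1). \tag{5.2}$$
Define $G=\sum z^nN^n$, $H=\sum z^nK^n$, $U=zFH$ and $R=I+zFG$. From $I-zN=(I-U)(I-zK)$ we get the formal identities
$$R=(I-U)^{-1},\qquad G=HR. \tag{5.3}$$
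By (5.2), $\|FN^n\|\le\Lambda^2\{2\beta(n)+2\Lambda\beta(n-1)\}$. Therefore
$$|\beta|_w<\infty\quad\Longrightarrow\quad|R|_w<\infty. \tag{5.4}$$

**Proof of Lemma 2.1.** Let $|\beta|_1<\infty$ and take any core. Considering only the first and last thirds of a stretch of length $3n$ gives
$$a(3n)\le a(n)^2+\beta(n).$$
Since $a$ is nonincreasing and $a(1)<1$, it follows that $a(n)\to0$. Choose $n_0$ with $a(n_0)\le1/6$. For every $l\geq n_0$,
$$\sum_{n=3n_0}^{3l+2}a(n)\le3\sum_{n=n_0}^la(3n)\le\frac12\sum_{n=n_0}^la(n)+3|\beta|_1 .$$
Thus $|a|_1<\infty$.

Now take $\mu=\pi$. Since $\pi FK^n1=-a(n+1)$, we have
$$a(n+1)\le\|U_{n+1}\|\le\Lambda a(n).$$
So $|U|_1<\infty$, and it suffices to prove $|U|_w<\infty$. We use the argument behind Wiener's lemma. Truncate $U$ to a polynomial $U'$ such that $Z=(U'-U)R$ has $|Z|_1\le1/2$. Then
$$I-Z=(I-U')R,\qquad I-U=(I-Z)^{-1}(I-U').$$
By the first identity and (5.4), $|Z|_w<\infty$ whenever $|\beta|_w<\infty$. By the second, it remains to show $\sum_k|Z^k|_w<\infty$.

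In case (ii), dominated convergence gives $|Z|_w<1$ for $w(n)=r^n$ with $r>1$ close to one, which suffices.

In case (i), split the sequence $\|Z_n\|$ as $\zeta+\zeta'$, where $\zeta$ is its restriction to $\{0,\dots,l\}$ and $|\zeta'|_w\le1/4$. Since $w$ is subexponential, $|\zeta^{*j}|_w\le w(jl)2^{-j}\le c(5/8)^j$. The binomial formula gives $|Z^k|_w\le c(7/8)^k$.

For (iii), note that $\beta(n)=O(\rho^{-n})$. Fix $s\in(r,\rho)$. Choose $k$ with $c\rho^{-k}\le s^{-k}/2$, and then a core with $\pi(V1_{C^c})\le s^{-k}/2$. This gives $P^k(V1_{C^c})\le s^{-k}V$, and hence $a(jk)\le s^{-jk}\,\pi V$. $\square$

**Proof of Theorem 2.1.** Take $\mu=\nu$, and define $F_T,N_T,G_T,H_T,U_T,R_T$ from $P_T$ with the same $C$ and $\nu$. They satisfy (5.2) and (5.3). Let $\eta_T$ be the integral in (2.2).

(i) *Tightness of $R_T$.* We have $\|U_{T,n+1}\|\le\Lambda b_T(n)$ and $\|U_{n+1}\|\le\Lambda b(n)$. So $Z=U_T-U$ is $w$-tight, and by (5.4) so is $ZRZ$. We claim that $|ZRZ|_w\to0$. It suffices to show $\|Z_{i+1}R_jZ_{l+1}\|\to0$ for fixed $i,j,l$, where $R_j$ is the $j$th coefficient of $R$.

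Write $Z_{l+1}=(F_T-F)K_T^l+F(K_T^l-K^l)$. By (5.1) and (5.2),
$$\int\pi(dx)\,\|Z_{l+1}(x,\cdot)\|\le(1+\Lambda^2l)\,\eta_T .$$
Next, $\pi|F|\le\Lambda^2\pi$ and $\pi|N|\le(1+\Lambda)\pi$, so $\pi|R_j|$ is bounded by a multiple of $\pi$. The functions $f_T(x)=\|R_jZ_{l+1}(x,\cdot)\|$ therefore satisfy $\pi f_T\to0$. They are also bounded by $4\|R_j\|$. Using (5.1) and (5.2) again,
$$\|Z_{i+1}R_jZ_{l+1}\|\le\Lambda^2\,\pi(K_T^i+K^i)f_T\le\Lambda^2\big(2\pi f_T+i\eta_T\|f_T\|_\infty\big)\to0 .$$
This proves the claim.

Put $Y=ZR$. Then $Y$ is $w$-tight, $|Y^2|_w\to0$, and $I-U_T=(I-Y)(I-U)$. Hence
$$R_T=R\,(I+Y)(I-Y^2)^{-1}$$
differs from $R(I+Y)$ by $o(1)$ in $|\cdot|_w$. So $R_T$ is $w$-tight.

(ii) *The stationary distribution.* For any probability measure $\kappa$, the identity $G_T=H_TR_T$ gives
$$\int\kappa(dx)\,\|N_T^n(x,\cdot)\|\le\sum_{j=0}^n(\kappa K_T^j1)\,\|R_{T,n-j}\|. \tag{5.5}$$
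For $\kappa=\nu$ the right side is $w$-tight. Since $\nu N_T^n=\nu P_T^n-\nu P_T^{n-1}$, the laws $\nu P_T^n$ converge in norm, for each large $T$, to an invariant law $\pi_T$. Moreover,
$$\lim_{n\to\infty}\limsup_T\|\nu P_T^n-\pi_T\|=0 .$$
Together with $\|\nu P_T^n-\pi\|\le\Lambda n\eta_T+2\Lambda\beta(n)$, this yields $\|\pi_T-\pi\|\to0$.

By (5.2) and (5.5), the $\nu$-integral of $\|P_T^n(x,\cdot)-\pi_T\|$ tends to zero as $n\to\infty$. The integrand is nonincreasing in $n$, so it tends to zero for Lebesgue almost every $x\in C$. From any starting point the chain enters $C$ at some positive time, with an absolutely continuous entrance law. Thus $P_T^n(x,\cdot)\to\pi_T$ for every $x$, and $\pi_T$ is unique.

(iii) *The mixing coefficients.* The restriction of each $\nu P_T^i$ to $C$ is at most $\Lambda\nu$. Decomposing by the last visit to $C$ gives $\nu P_T^n\le\Lambda\sum_{j\geq 0}\nu K_T^j$, and the limit $\pi_T$ obeys the same bound. Hence
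$$\pi_TK_T^n1\le\Lambda\sum_{j\ge n}b_T(j).$$
The right side is $w$-tight because $b_T$ is $W$-tight, by (2.1) and (2.2).

Finally, $P_T^n(x,\cdot)-\pi_T=N_T^n(x,\cdot)-\pi_TN_T^n$, so that
$$\beta_T(n)\le\int\pi_T(dx)\,\|N_T^n(x,\cdot)\| .$$
By (5.5) with $\kappa=\pi_T$, the family $\beta_T$ is $w$-tight. It converges termwise to $\beta$ by the observation after (5.1). $\square$

**Proof of Theorem 3.1.** Fix an admissible $w$; the weight $w\equiv1$ is one by Lemma 2.1(i). Let $\eta>0$. Enlarging a core decreases $a$. We may therefore choose a core $C$ that is a finite union of half-open dyadic intervals and satisfies $|a|_w<\infty$ and $\pi(C)\ge1-\eta$.

(i) *Sampling errors.* Let $\bar\pi$ be the density obtained by averaging $\pi$ over each histogram cell. The variances of the cell frequencies sum to at most $(1+4|\beta|_1)/T$. So $\|\widehat\pi-\bar\pi\|_\infty=O_P(T^{-1/4})$, and
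$$\|\widehat\pi-\pi\|=2\int(\pi-\widehat\pi)_+\le2\|\pi-\bar\pi\|+2\int\min\{\pi,\|\widehat\pi-\bar\pi\|_\infty\}=o_P(1). \tag{5.6}$$

For rule (b), let $\Delta_T'(k)$ be the $\ell_1$ distance between the empirical and the true distribution of words. There are $e^{O(k^2)}$ words, and each frequency has variance $O(k/T)$. Thus
$$\sum_{k\le(\log T)^{1/3}}e^{k^2}\,\mathbb E\Delta_T'(k)\le T^{-1/2}\exp\{O((\log T)^{2/3})\}\to0 .$$
For fixed $k$, (5.1) gives $\Delta_T(k)\le\|\widehat\pi-\pi\|+ke_T+\Delta_T'(k)=o_P(1)$. Hence $k_T\to\infty$ in probability, and with probability tending to one
$$\Delta_T(k_T)+\Delta_T'(k_T)\le2e^{-k_T^2}. \tag{5.7}$$

Every subsequence has a further subsequence along which these convergences, and those in (A3) and rule (a), hold almost surely. We work along such a subsequence with the data fixed, so that only $\xi$ remains random.

For large $T$, $C$ is a union of histogram cells, and $\inf_C\widehat\pi\ge\frac12\inf_C\pi$. Consequently $C\subset D$ and $\nu\le c_0\widehat\pi$ for a constant $c_0$. Also
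$$\pi(D^c)\le\pi(\{\pi<2\delta_T\})+2\|\widehat\pi-\pi\|\to0 .$$
So the bootstrap kernel satisfies the first condition in (2.2), uniformly in $\xi$.

Put
$$L=\widetilde P_{|D\setminus C},\qquad v_T(n)=\nu L^n1,\qquad\lambda=M/\delta_T\to\infty .$$
Trimming provides the domination
$$L(x,\cdot)\le\lambda\widehat\pi\quad\text{for all }x. \tag{5.8}$$
By (5.1), $v_T(n)\to b(n)$ for each $n$. In the next two steps we show that
$$v_T\text{ is }W\text{-tight},\qquad\text{and}\qquad\lim_{n\to\infty}\|L^n\|=0\ \text{ for each large }T. \tag{5.9}$$

(ii) *Proof of (5.9) under rule (a).* Put $\bar e=e_T+\|\widehat\pi-\pi\|$, so that $\lambda^4\bar e\to0$. Let $\ell$ be the density of $L$. Let $L_0$ be the kernel with density $\min\{\ell(x,y),q(x,y),\lambda\pi(y)\}$, and put $Q=L-L_0$. By (5.8),
$$0\le Q(x,\cdot)\le|\widetilde P(x,\cdot)-P(x,\cdot)|+\lambda|\widehat\pi-\pi|,$$
which gives $\widehat\pi Q1=O(\lambda\bar e)$.

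We have $L_0\le K$ and $L_0(x,\cdot)\le\lambda\pi$. So $s(n)=\|L_0^n\|\le\lambda a(n-1)$ for $n\geq1$, and $|s|_w=O(\lambda)$. Since $s$ is submultiplicative,
$$|s|_W=\sum_{j\geq 0}w(j)\sum_{i\ge0}s(j+i)\le|s|_w|s|_1=O(\lambda^2).$$

Let $\kappa\le\lambda\widehat\pi$ be a probability measure, and put $v(n)=\kappa L^n1$ and $v(-1)=1$. By (5.8), $\kappa L^j\le\lambda v(j-1)\widehat\pi$ for $j\ge0$. The identity $L^n=L_0^n+\sum_{j=0}^{n-1}L^jQL_0^{n-1-j}$ now gives
$$0\le v(n)-\kappa L_0^n1\le O(\lambda^2\bar e)\sum_{j=0}^{n-1}v(j-1)\,s(n-1-j).$$
Multiplying by $W(n)$ and summing, we obtain, uniformly in $l$,
$$\sum_{n\le l}W(n)\{v(n)-\kappa L_0^n1\}\le O(\lambda^4\bar e)\Big(1+\sum_{n\le l}W(n)v(n)\Big). \tag{5.10}$$

For $\kappa=\nu$ we have $\nu L_0^n1\le b(n)$. So (5.10) shows first that $|v_T|_W$ is bounded, and then that $|(v_T-b)_+|_W\to0$. This proves tightness. For $\kappa=\widehat\pi$, (5.10) and $\widehat\pi L_0^n1\le s(n)$ show that $\widehat\pi L^n1$ is summable. Hence $\|L^{n+1}\|\le\lambda\widehat\pi L^n1\to0$.

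(iii) *Proof of (5.9) under rule (b).* Write $k=k_T$, so that $\lambda=Mk^{1/3}$. For large $T$, $C$ is a union of cells of the $k$th partition. By (5.7), for $n\le k$,
$$\widehat\pi L^n1\le a(n)+2e^{-k^2},\qquad v_T(n)\le c_0\int_C\widehat\pi(dx)\,L^n1(x)\le c_0\{b(n)+2e^{-k^2}\}.$$
Since $W(n)\le(n+1)w(1)^n$, the terms $e^{-k^2}$ contribute $o(1)$ to $W$-weighted sums over $n\le k$. Thus the restriction of $v_T$ to $n\le k$ is $W$-tight.

The sequence $\sigma(n)=w(n)\|L^n\|$ is submultiplicative. By (5.8) and the first bound above,
$$\sum_{n\le k}\sigma(n)=O(\lambda)=O(k^{1/3}).$$
For large $T$ there is therefore a $j\in[1,\sqrt k]$ with $\sigma(j)\le1/2$. It follows that $\sigma(n)\le O(k^{1/3})\,2^{-n/\sqrt k}$ for all $n$. In particular $\|L^n\|\to0$, and
$$\sum_{n>k}W(n)v_T(n)\le\sum_{n>k}(n+1)\sigma(n)\to0 .$$
This proves (5.9). Under either rule we conclude that $|v_T-b|_W\to0$.

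(iv) *The restarts.* Put $u_x(n)=L^n1(x)$. Put $g_x(0)=0$ and, for $n\ge1$, $g_x(n)=L^{n-1}\widetilde P(x,D^c)$. This is the probability that the pilot chain started at $x$ stays in $D\setminus C$ at times $1,\dots,n-1$ and is outside $D$ at time $n$. Let $g=\int\nu(dx)\,g_x$. Then
$$g(n)\le v_T(n-1)\qquad\text{and}\qquad g(n)\le\{ne_T+\pi(D^c)\}/\pi(C).$$
Hence $\gamma_T=|g|_W+1/T\to0$. Define
$$\Xi_T=\{x\in C:\ |g_x|_W\le1/2,\ |u_x|_W\le\gamma_T^{-1/2}\}.$$
Markov's inequality gives $\nu(\Xi_T)\to1$. So $\xi\in\Xi_T$ with probability $\widehat\pi(\Xi_T)\ge1-\eta-o(1)$.

From every point outside $D$ the bootstrap chain moves as the pilot chain does from $\xi$. Let $c(n)$ be the probability that, started outside $D$, it avoids $C$ at times $1,\dots,n$. Let $b_T$ refer to the bootstrap kernel. Decomposing by the first visit to $D^c$ at a positive time gives
$$c=u_\xi+g_\xi*c,\qquad b_T=v_T+g*c .$$
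For $\xi\in\Xi_T$, the first equation, summed over finite ranges, yields $|c|_W\le2\gamma_T^{-1/2}$. The second then gives $|b_T-v_T|_W\le2\gamma_T^{1/2}$. Hence $|b_T-b|_W\to0$. Moreover, $C$ is reached almost surely from every point, because $\|L^n\|\to0$ and $c(n)\to0$.

Theorem 2.1 thus applies along every sequence of points $\xi\in\Xi_T$, so its conclusion holds uniformly over $\Xi_T$. Since $\eta$ is arbitrary, uniqueness holds with probability tending to one, and $\|\pi^*-\pi\|+|\beta^*-\beta|_w\to0$ in probability. The finite-dimensional distributions converge by (5.1). $\square$

**Proof of Corollary 3.1.** Parts (i) and (ii) follow from Theorem 3.1 and Lemma 2.1. For the "only if" in (i), let $T\to\infty$ in (1.1) with $n$ fixed.

For (iii), let $|\beta|_w<\infty$ and fix $0<\theta<1/w(1)$. Choose $s\geq1$ with $C_2^s<\theta$, and put $V(x)=1+|x|^s$. By Minkowski's inequality, $PV\le\theta V$ outside some interval $[-x_0,x_0]$.

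On this interval $m$ is bounded, so there is an $x_1$ with $P(V1_{[-x_1,x_1]^c})\le\theta/2$ on $[-x_0,x_0]$. Choose a core $C$ such that $([-x_1,x_1]\cap\{\pi>0\})\setminus C$ has Lebesgue measure at most $\theta/(2MV(x_1))$. Since $P(x,\{\pi=0\})=0$ for $\pi$-almost every $x$, we obtain $KV\le\theta V$ $\pi$-almost everywhere.

The measures $\nu K^n$ are absolutely continuous with respect to $\pi$, so $b(n)\le\theta^n\nu V$. By Lemma 2.1(i) and (2.1), $w$ is admissible. $\square$

**Proof of Proposition 3.1.** Choose $\theta$, $s$ and $V$ as in the preceding proof, and pass to an almost surely convergent subsequence. There is a fixed interval $C=[-x_0,x_0]$ such that, for large $T$, $\widetilde PV\le\theta V$ off $C$ and $\widetilde PV$ is uniformly bounded on $C$. This interval is a core. It is reached almost surely from every point, and $b_T(n)\le c\,\theta^n$ for a constant $c$.

By (5.1), $b_T\to b$ termwise, and hence in $|\cdot|_W$. Lemma 2.1(i) and (2.1) give $|a|_w<\infty$, so Theorem 2.1 applies. $\square$

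**Proof of Lemma 3.1.** Moving a constant from $\varepsilon_t$ to $m$ leaves $P$ unchanged. We may therefore assume that $\mathbb E\arctan\varepsilon_t=0$.

Divide the left side of (3.3) by $T'h$. Its variance is $O(1/(Th^2))\to0$. By Lebesgue's differentiation theorem, for almost every $x$ and all rational $y$, its mean tends to
$$\pi(x)\,\mathbb E\arctan(m(x)+\varepsilon_1-y).$$
When $\pi(x)>0$, this has the sign of $m(x)-y$. The sum in (3.3) is decreasing in $y$, so $\widetilde m(x)\to m(x)$ in probability for $\pi$-almost every $x$. With $\omega(d)=\|p(\cdot-d)-p\|$, it follows that
$$\omega_T:=\mathbb E\int\omega(m(x)-\widetilde m(x))\,\pi(dx)\to0 .$$

For $t>T'$, the $t$th residual has conditional density $p(\cdot-d_t)$ given the past, where $d_t=m(X_{t-1})-\widetilde m(X_{t-1})$. By absolute regularity, $\mathbb E\omega(d_t)\le\omega_T+2\beta(t-1-T')$. So the average $p^\circ$ of these conditional densities satisfies $\|p^\circ-p\|=o_P(1)$. It is also bounded by $\|p\|_\infty$.

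The cell counts of the residuals, minus their compensators, are martingales whose variances sum to at most $T-T'$. Hence $\widehat p$ differs uniformly by $O_P(T^{-1/4})$ from the cell averages of $p^\circ$. This gives $\|\widehat p\|_\infty\le\|p\|_\infty+o_P(1)$ and, as in (5.6), $\|\widehat p-p\|=o_P(1)$. Finally,
$$e_T\le\|\widehat p-p\|+\int\omega(m-\widetilde m)\,d\pi=o_P(1).\qquad\square$$

**Proof of Theorem 3.2.** (i) *The estimator.* Let $\Theta$ be the set of laws of stationary solutions of (3.1), over all $m$ and all densities $p$. Choose continuous functions $f_j$ of the first $j$ coordinates, bounded by one, such that convergence in
$$d(\theta,\theta')=\sum_j2^{-j}|\theta f_j-\theta'f_j|$$
implies weak convergence of all finite-dimensional distributions. Let $\bar f_j$ be the average of $f_j(X_t,\dots,X_{t+j-1})$ over $0\le t\le T/2$, and put
$$d_T(\theta)=\sum_{j\le T/2}2^{-j}|\theta f_j-\bar f_j| .$$

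Let $q_\theta$ be the density of $(X_0,X_1)$ under $\theta$, and let $\varphi_2$ be the standard normal density on $\mathbb R^2$. With $\psi(t)=t/(1+t)$ and $\psi(\infty)=1$, define
$$A(q)=\int\sqrt{q\varphi_2},\qquad J(\theta)=-A(q_\theta)+\sum_j2^{-j}\psi(|\beta_\theta|_{w_j}).$$
The functional $J$ is bounded. The map $\theta\mapsto(J(\theta),\theta f_1,\theta f_2,\dots)$ takes values in a separable metric space. So $\Theta$ has a countable subset that is dense for the metric $d(\theta,\theta')+|J(\theta)-J(\theta')|$. Enumerate it, and let $\widehat\theta$ be its first element at which $T^{1/4}d_T+J$ is within $1/T$ of its infimum over $\Theta$. The bootstrap process has law $\widehat\theta$.

(ii) *Semicontinuity.* Total variation distance is lower semicontinuous under weak convergence. Hence so is $\theta\mapsto\beta_\theta(n)$, and by Fatou's lemma so is $|\beta_\theta|_{w_j}$. Furthermore,
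$$A(q)=\inf_f\tfrac12\int(fq+\varphi_2/f),$$
where $f$ ranges over continuous functions bounded away from $0$ and $\infty$. One inequality here is the arithmetic-geometric mean inequality. For the other, truncate $\sqrt{\varphi_2/q}$ above and below and approximate it in measure by continuous functions. So $A$ is upper semicontinuous under weak convergence, and every summand of $J$ is lower semicontinuous.

(iii) *Convergence.* Let $\theta_0$ be the true law. Since $\operatorname{Var}\bar f_j=O(j/T)$, we have $d_T(\theta_0)=O_P(T^{-1/2})$. Therefore
$$T^{1/4}d_T(\widehat\theta)+J(\widehat\theta)\le J(\theta_0)+o_P(1).$$
Passing to subsequences, we may assume that almost surely $d(\widehat\theta,\theta_0)\to0$ and $\limsup J(\widehat\theta)\le J(\theta_0)$. By step (ii), each summand of $J(\widehat\theta)$ then converges to its value at $\theta_0$.

Write $\widehat q=q_{\widehat\theta}$ and $q_0=q_{\theta_0}$. We use a standard strict convexity argument. The function
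$$\chi_T=\sqrt{(\widehat q+q_0)/2}-(\sqrt{\widehat q}+\sqrt{q_0})/2$$
is nonnegative. Upper semicontinuity and $A(\widehat q)\to A(q_0)$ give
$$\int\chi_T\sqrt{\varphi_2}=A\big((\widehat q+q_0)/2\big)-\tfrac12\{A(\widehat q)+A(q_0)\}\to0 .$$
Along a further subsequence $\chi_T\to0$ almost everywhere, which forces $\widehat q\to q_0$ almost everywhere. This applies to every subsequence, so Scheffé's lemma gives $\|\widehat q-q_0\|\to0$.

It follows that $\|\pi^*-\pi\|\to0$, and that the bootstrap kernel $P^*$ satisfies
$$\int\pi(dx)\,\|P^*(x,\cdot)-P(x,\cdot)\|\le2\|\widehat q-q_0\|\to0 .$$
The bound (5.1) does not require (A1). So the finite-dimensional distributions converge in norm, and $\beta^*(n)\to\beta(n)$ for each $n$. We also have $|\beta^*|_{w_j}\to|\beta|_{w_j}$. When this limit is finite, Scheffé's lemma for sequences gives $|\beta^*-\beta|_{w_j}\to0$. $\square$

**Proof of Lemma 4.1.** For fixed $n$, the law of $(X_0^*,X_n^*)$ converges in total variation. So $\gamma_{fg}^*(n)\to\gamma_{fg}(n)$ in probability, uniformly in $f$ and $g$. Since $|\gamma_{fg}|\le2\beta$ and $|\gamma^*_{fg}|\le2\beta^*$, the lags $n>l$ contribute at most
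$$4\sum_{n>l}w(n)\beta(n)+2|\beta^*-\beta|_w .$$
Let first $T\to\infty$ and then $l\to\infty$. $\square$
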